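# Polylogarithmically Competitive Trajectory Coordination in Valid Infrastructures for Heterogeneous Robots That Communicate Only on Contact

Claude

*Autonomous unpublished manuscript*

**Abstract**—In a valid infrastructure, every robot can travel between its two parking places without entering any other. Prioritized planning can be made complete there, but its complete decentralized versions rely on a channel that reaches the whole fleet. Their extension to open systems with local communication was left as an open problem.

In this paper we show that giving up the global channel costs only a polylogarithmic factor. The robots may differ in shape and speed, work in any dimension and join at any time. They know nothing about each other in advance and talk only when they are about to touch. We assume that they share a clock, that they can stop and reverse, and that message size and computation are free. The benchmark is the best clairvoyant central plan that keeps each robot out of the other parking places and leaves a safety margin of one clock tick. For $n$ robots we give a) a randomized protocol that is within $\tilde O(\log^2 n)$ of the benchmark in expected sum of arrival times and within $\tilde O(\log^3 n)$ in expected makespan, and b) a deterministic protocol whose factor is polylogarithmic in a known bound on the fleet size. The factors do not depend on the geometry.

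For robots of general shape, we prove that a factor $\Omega(\log n/\log\log n)$ is unavoidable. The makespan factor becomes $\Omega(n)$ if the benchmark may cross other parking places or if an adversary may delay the robots.

*Note to Practitioners*—Picture a plant shared by vehicles from several vendors, with no common network or central controller. We show that if parked vehicles never obstruct traffic, chance encounters carry enough information to coordinate the whole fleet. Vehicles rehearse their routes, back out when they are blocked, and later repeat the same motions to meet the same partners again. The result describes what local communication can achieve in principle. The constants are large and the protocols have not been tested on hardware.

## I. Introduction

Robots that share a workspace can avoid each other by planning or by reacting. Planning can guarantee progress, but usually needs information about all robots. Reactive methods such as ORCA [6] use only local information, but can deadlock.

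Čáp, Novák, Kleiner and Selecký [1] identified a broad class of environments, the *valid infrastructures*, in which a revised form of prioritized planning [2] never fails. Building on [3], they also decentralized it for robots with different radii and speeds. Their protocol broadcasts every trajectory to every robot, and they named open systems with local communication as the next problem. Later methods for open systems pass a token through the whole fleet [4], [5]. The guarantee in [4] is that a task takes at most $n$ times the longest single trip.

For identical agents on a graph, several local protocols guarantee progress, among them DisCoF [7], PRISM [8] and, on suitable graphs, PIBT [9]. Near-optimality is known for discounted objectives, with an error that shrinks as the visibility radius grows [10]. We know of no published local protocol with a sublinear competitive ratio in all valid infrastructures, even for identical discs.

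The difficulty is that a robot does not know with whom it must coordinate. This depends on the routes, which in turn depend on the coordination. Heterogeneous robots may also lack any meeting place that all of them can reach. One can merge groups whenever their plans conflict, as in independence detection [11]. But messages must then be carried by driving, and the time to cross a group can multiply with every merger.

The contribution of this paper is threefold. All upper bounds hold in the model of Section II: a common clock, robots that can stop and reverse, free computation and message size, and a benchmark that respects the endpoints and a one-tick margin.

1. We give a randomized protocol that needs no knowledge of $n$. Its competitive ratio is $\tilde O(\log^2 n)$ for the sum of arrival times, the objective used in [1], and $\tilde O(\log^3 n)$ for the makespan (Theorem 10). Here $\tilde O$ hides powers of $\log\log n$. The theorem covers the disc robots of [1] with an arbitrarily short communication range (Corollary 11).
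2. We give a deterministic protocol with ratio $O(\log^{12}N)$, where $N$ is a known bound on the fleet size (Theorem 7). It also serves unending task streams of bounded load (Corollary 8).
3. For general robot shapes, we show that the ratio cannot be constant, and that the restrictions on the benchmark and on timing cannot be dropped (Section V).

The key step is to turn a traffic jam into a reusable channel. Every blocked robot gets its own link to a robot outside its group, and using the link takes one round trip, however long the jam is. The remaining ingredients are adapted from distributed computing. Reversing a schedule of contacts and the doubling argument come from gossip algorithms [12], [13]. The rule for changing groups comes from the spanner algorithm of Baswana and Sen [14]. The first lower bound follows Linial [16].

## II. Problem Definition

Consider $n$ robots in a workspace $\mathcal W$, which may be any set. Time is divided into *ticks*. In configuration $x$, robot $i$ occupies a region $R_i(x)\subseteq\mathcal W$. In each tick it executes one *step*. A step $e$ from $x$ to $y$ sweeps a region $R_i(e)\supseteq R_i(x)\cup R_i(y)$. Each robot has its own configurations and steps, subject to two assumptions:

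- **Stopping.** In every configuration $x$ the robot can wait, sweeping $R_i(x)$.
- **Reversing.** Every step can be executed backwards, sweeping the same region.

Steps of two robots *conflict* if their regions intersect. Conflicting steps must never be executed in the same tick. This is the one-tick safety margin.

The infrastructure contains pairwise disjoint regions called *endpoints*. Robot $i$ appears at its *release time* in a start configuration $s_i$ and must reach a goal configuration $g_i$. The regions $R_i(s_i)$ and $R_i(g_i)$ lie in two different endpoints, which belong to no other robot. A step is *legal* if its region meets no endpoint except these two. We assume that the infrastructure is *valid*: every robot can reach its goal by legal steps. Note that a robot waiting at its start or goal never conflicts with a legal step of another robot.

A *plan* gives each robot a sequence of legal steps from $s_i$ to $g_i$, so that no conflict occurs and no robot moves before its release. The *arrival time* of a robot is the time from which it stays at its goal forever. The *makespan* is the largest arrival time.

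**Problem 1 (Local Trajectory Coordination).** Find a protocol, run by each robot, that never causes a conflict and whose makespan and sum of arrival times are within a small factor of those of every plan.

The instance is fixed before any random choices are made.

### Notation

When we compare with a plan, $t_i^*\ge1$ denotes its arrival times, $T^*$ its makespan, and

$$z(t):=|\{i: t_i^*>t\}|.$$

A set of robots is *$T$-feasible* if it has a plan of makespan at most $T$ when all its members are released at time $0$. Subsets of a $T$-feasible set are $T$-feasible. The set $\{i:t_i^*\le T\}$ is $T$-feasible, and all its members are released by time $T$. Logarithms are to base 2.

### Assumptions on Communication

Two robots are *in contact* if some step available to one conflicts with some step available to the other. Contact depends only on their current configurations. At the beginning of each tick, every robot broadcasts one message, which reliably reaches the robots in contact with it.

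The robots share a clock and a way of describing regions, such as a coordinate frame. Each robot knows its unique identifier and its own *model*, meaning its task and its legal steps. It initially knows nothing about the other robots. We do not charge for message size or computation.

## III. Trials and Links

A robot can discover its conflicts only by driving. We first describe how to do so safely, and how to reuse the resulting encounters.

### Running a Trial

Suppose some robots are divided into *teams*, and each team has a plan of makespan at most $T$ for some of its members. These members *run*, beginning at their starts. All other robots wait at their starts or goals. The plans of different teams may conflict in any way. A *trial* takes $2T+1$ ticks and is listed in Algorithm 1.

```
Algorithm 1: Trial with horizon T, for robot i
for τ = 1,...,T:
    e ← the planned step if i runs and is not stopped, otherwise wait
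    broadcast R_i(e), the team of i, and the witness of i if it has one
    if i runs, is not stopped, and the region of some j meets R_i(e):
        mark i as stopped;  e ← wait
        witness(i) ← j if j is in another team, otherwise witness(j)
    execute and record e
execute the recorded steps backwards, last to first
wait for one tick
```

A running robot *succeeds* if it is never stopped. Even then it returns to its start, because others may need it as a relay. In a *replay* of a trial, all robots repeat their motion in that trial exactly. During trials and replays, robots forward all messages that they have heard.

#### Properties

**Proposition 2.** *Trials and replays are conflict-free, use only legal steps, and return every robot to where it began.*

*Proof.* Consider two robots in one of the first $T$ ticks. Each sweeps a subset of the region that it announced. If one of them moves, the announced regions are disjoint, since otherwise it would have heard the other and stopped. If both wait, their bodies are disjoint by induction on the tick. Planned steps are legal, and so is waiting after a legal step. The backward half sweeps the same regions in the opposite order. ∎

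**Proposition 3.** *If robot $i$ is stopped in a trial, then its witness $w$ is a running robot of another team. In that trial, and in each replay of it, messages can be passed both from $w$ to $i$ and from $i$ to $w$.*

*Proof.* We show that there are robots $w=j_0,j_1,\dots,j_m=i$ and ticks $\tau_1<\dots<\tau_m$ such that $j_{q-1}$ and $j_q$ are in contact at the beginning of tick $\tau_q$, and $i$ is stopped in tick $\tau_m$. We use induction on the tick in which $i$ is stopped.

Let $j$ be the robot whose region stops $i$. Since the step of $i$ is legal, $j$ is a running robot. If $j$ is in another team, the chain is $j,i$. Otherwise $i$ and $j$ share a conflict-free plan, so $j$ did not announce its planned step. Hence $j$ was stopped in an earlier tick, and we append $i$ to the chain of $j$.

A message travels along this chain from $w$ to $i$ in the forward half. The joint configuration at the beginning of tick $\tau$ recurs at the beginning of tick $2T+2-\tau$. The same contacts therefore occur again in the opposite order, and they carry a message from $i$ to $w$. ∎

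We call the pair $\{i,w\}$ a *link*. One replay serves all links of a trial at once.

After a sequence of trials, in which each robot succeeds at most once, the robots *commit*. They devote $T$ ticks to each trial in turn. The robots that succeeded in that trial repeat its forward half and stay at their goals, while everyone else waits. These robots are now *delivered* and never move again.

**Proposition 4.** *Committing is conflict-free.*

*Proof.* Robots that move at the same time repeat steps that they executed together in one trial. All other robots wait at their starts or goals. ∎

### Splitting a Team

A team need not be $T$-feasible. Algorithm 2 divides it into at most $k$ feasible *groups* and dismisses the rest. Ties are broken by a fixed rule. This is the only place where multi-robot planning is needed.

```
Algorithm 2: Split(A, T, k)
D ← A
for b = 1,...,k:
    B ← a largest T-feasible subset of D
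    if |B| < |D|/2: leave the loop
    make B group b, with a plan of makespan at most T
    D ← D \ B
dismiss the robots in D
```

**Proposition 5.** *For every $T$-feasible set $U^*$, the dismissed set satisfies $|D|\le 2|D\setminus U^*|$ or $|D|\le 2^{-k}|A|$.*

*Proof.* If the loop is left early, the $T$-feasible set $D\cap U^*$ has fewer than $|D|/2$ members. Otherwise $D$ has been halved $k$ times. ∎

In the first case, at least half of the dismissed robots lie outside $U^*$. A robot is dismissed only once, so this cost does not accumulate over repeated splits.

## IV. Decentralized Algorithms

Both protocols consist of *epochs*. An epoch has a horizon $T$ and a fixed length. Its *participants* $U$ are the robots that are released but undelivered when it begins. They run trials and replays, and commit at the end. All other robots wait.

A participant is *open* until it succeeds, is dismissed or gives up. After that it still takes part in replays and still computes and forwards messages. By Propositions 2 and 4, every sequence of epochs is conflict-free.

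### Deterministic Protocol

In this subsection the identifiers lie in $\{1,\dots,N\}$, and $N$ is known. We use the following result of Rozhoň and Ghaffari [15, Theorem 2.3].

> Consider a graph on at most $N$ vertices with distinct $O(\log N)$-bit identifiers. In $O(\log^7N)$ synchronous rounds of messages between neighbors, a deterministic algorithm partitions the vertices into clusters and colors the clusters with $O(\log N)$ colors. Distinct clusters of one color are non-adjacent, and any two vertices of one cluster are at distance $O(\log^3N)$ in the graph.

Let $\lambda=\lfloor\log N\rfloor+1$. Let $K$ be the graph on $U$ formed by the links found so far in the epoch. Both ends of a link know about it, by Proposition 3. A round of messages on $K$ is simulated by replaying all earlier trials. Let $K^{2\lambda}$ join the robots at distance at most $2\lambda$ in $K$.

```
Algorithm 3: Deterministic epoch with horizon T
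repeat λ times:
    compute clusters and colors for the graph K^(2λ)
    the open robots of each cluster form a team A and exchange their models
    each of them computes Split(A, T, λ)
    for each color and each b = 1,...,λ:
        hold a trial in which group b of every team of that color runs
    add the new links to K
commit
```

#### Properties

**Proposition 6.** *A deterministic epoch takes $cT$ ticks, where $c=O(\log^{12}N)$. For every $T$-feasible set $U^*$, it leaves at most $2|U\setminus U^*|$ participants undelivered.*

*Proof.* There are $O(\log^3N)$ trials, so a round on $K^{2\lambda}$ costs $O(T\log^4N)$ ticks. Each of the $\lambda$ iterations uses $O(\log^7N)$ such rounds. This gives the length, after padding with idle ticks.

We claim that a robot that is open after iteration $r$ has at least $2^r$ robots within distance $r$ in $K$.

**Base step.** For $r=0$ we count the robot itself.

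**Induction step.** A robot $i$ that is open after iteration $r$ ran in that iteration and was stopped. Its witness $w$ ran in the same trial, so $w$ was open after iteration $r-1$ and lies in another cluster of the same color. Before the new links were added, $i$ and $w$ were thus more than $2\lambda$ apart. Their balls of radius $r-1$ were disjoint, and each contained at least $2^{r-1}$ robots. The link $\{i,w\}$ brings both balls within distance $r$ of $i$.

Since $2^\lambda>N$, no robot is open at the end. Only dismissed robots are left undelivered. As $2^{-\lambda}|A|<1$, Proposition 5 gives $|D|\le2|D\setminus U^*|$ for every dismissed set $D$, and these sets are disjoint. ∎

The deterministic protocol runs an epoch with horizon $2^j$ from time $c2^j$ to time $c2^{j+1}$, for $j=0,1,\dots$

**Theorem 7.** *In a valid infrastructure, for every plan and every $t>0$, the deterministic protocol leaves at most $2z(t)$ robots undelivered at time $4ct$. Its makespan is therefore at most $4cT^*$, and its sum of arrival times is at most $8c\sum_i t_i^*$.*

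*Proof.* For $t<1$ we have $z(t)=n$. Otherwise take $j$ with $t\le2^j<2t$, and let $U^*=\{i:t_i^*\le t\}$. All robots of $U^*$ are released when epoch $j$ begins, and the epoch ends by time $4ct$. A robot outside $U^*$ contributes one to the undelivered count if it is unreleased, and at most two by Proposition 6 if it participates. This proves the first claim. Setting $t=T^*$ bounds the makespan, and integrating over $t$ bounds the sum. ∎

Epochs are self-contained, so delivered robots may also receive new tasks.

**Corollary 8.** *Run deterministic epochs with a fixed horizon $T$ back to back, on a possibly infinite stream of tasks. Suppose that no two robots use the same endpoint during one epoch, and that the tasks released during each epoch form a $T$-feasible set. Then every task is finished within $2cT$ ticks of its release.*

*Proof.* By induction and Proposition 6, the participants of an epoch are the tasks released during the previous one, and all of them are delivered. ∎

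### Randomized Prioritized Protocol

The deterministic protocol recomputes its teams in every iteration. It is much cheaper to let them evolve under random priorities.

An epoch now consists of $L$ *levels*. Every team has a permanent leader and survives each level with probability $1/2$. The number of levels that it survives acts as its priority. When a team dissolves, each member separately follows one of its own links into a surviving team. The distance to a leader then grows by only one link per level.

Let $L\ge8$ be a power of two, and set

$$k=2\log L+3,\qquad M=22k^3,\qquad E_L=4ML^2 .$$

```
Algorithm 4: Prioritized epoch with horizon T and L levels
every participant is the leader and only member of its own team
for ℓ = 1,...,L:
    replay the trials of levels ℓ-1,...,1;
        open robots send their models to their leaders
    each leader, with A the set of its open members:
        computes Split(A, T, k)
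        draws b_1,...,b_M independently and uniformly from {1,...,k²}
        tosses a fair coin that decides whether the team survives level ℓ
    replay the trials of levels 1,...,ℓ-1;
        leaders send these results to their members
    for m = 1,...,M:
        hold a trial in which the open robots of group b_m of each team run
        (if a team has no such group, it rests)
    each open robot whose team does not survive:
        joins a surviving team in which it found a witness at this level,
        or gives up if there is none
commit
```

The name and coin of a team accompany the witness information. Each robot therefore knows which teams it may join.

#### Properties

**Proposition 9.** *A prioritized epoch fits into $E_LT$ ticks. If $|U|\le2^{L/2}$, then for every $T$-feasible set $U^*$ the expected number of undelivered participants is at most*

$$\frac{|U|}{L}+2|U\setminus U^*| .$$

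*Proof.* **Communication.** At the beginning of level $\ell$, every open robot has a path to its leader whose links come from strictly decreasing levels below $\ell$. This is trivial for $\ell=1$. A robot that stays in its team keeps its path. A robot that joins a team through a witness $w$ uses the new link, followed by the path that $w$ had at this level.

By Proposition 3, replaying the levels in decreasing order carries all reports to the leaders. Replaying them in increasing order carries the answers back.

**Length.** Level $\ell$ uses $(2\ell-1)M$ trials and replays, each of at most $3T$ ticks. Committing takes $LMT$ ticks. The total is at most $3ML^2T+LMT\le E_LT$.

An undelivered participant was dismissed, gave up, or is open after level $L$. We bound the three cases in turn, using $2^k=8L^2$.

**Dismissed robots.** The dismissed sets are disjoint, and so are the teams at one level. By Proposition 5, the number of dismissed robots is at most

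$$2|U\setminus U^*|+L2^{-k}|U|=2|U\setminus U^*|+\frac{|U|}{8L}.$$

**Robots that give up.** Fix a level, condition on all earlier levels, and let $i$ belong to a group. Call $i$ *settled* once it has succeeded or has found witnesses in $k$ different teams at this level.

Suppose that $i$ is not settled before some trial. Its group runs with probability $k^{-2}$, and each other team rests with probability at least $1-1/k$. These events are independent of each other and of the earlier trials. Hence, with probability at least

$$k^{-2}(1-1/k)^{k-1}\ge\frac1{ek^2},$$

robot $i$ runs while all teams of its earlier witnesses at this level rest. By Proposition 3, it then succeeds or finds a witness in a new team.

After $k$ such trials, $i$ is settled. So it remains unsettled with probability at most $\Pr[X<k]$, where $X$ is binomial with parameters $M$ and $1/(ek^2)$. The mean of $X$ is $\mu\ge8k$, and the Chernoff bound gives

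$$\Pr[X<k]\le\Pr[X\le\mu/2]\le e^{-\mu/8}\le e^{-k}.$$

The trials of a level do not depend on its coins. Given witnesses in $k$ different teams, the probability that none of these teams survives is therefore $2^{-k}$. Thus $i$ gives up at this level with probability at most $2^{1-k}$, and at some level with probability at most $L2^{1-k}=1/(4L)$.

**Robots open at the end.** Such a robot belongs to a team that survived $L$ coin tosses. The probability that any team does so is at most $|U|2^{-L}\le2^{-L/2}\le1/(2L)$.

Adding the three contributions proves the proposition. ∎

The robots know neither $n$ nor a good horizon, so they share time among guesses. For $a\ge3$ let $C_a=a^2E_{2^a}$. *Stage* $j=0,1,\dots$ lasts from time $2^j$ to time $2^{j+1}$. In this stage, for each $a\ge3$ and with $L=2^a$, the *prioritized protocol* runs

- one epoch with horizon $\lfloor2^j/C_a\rfloor$, and
- $L$ epochs with horizon $\lfloor2^j/(LC_a)\rfloor$.

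Epochs with horizon $0$ are skipped. The others fit into the stage because $\sum_{a\ge3}2/a^2<1$.

**Theorem 10.** *Consider $n$ robots with arbitrary release times in a valid infrastructure, under the assumptions of Section II. The prioritized protocol never causes a conflict and delivers all robots with probability one. For every plan,*

$$\mathbb E[\text{sum of arrival times}]=O\big(\log^2n\,(\log\log n)^5\big)\sum_it_i^*,$$

$$\mathbb E[\text{makespan}]=O\big(\log^3n\,(\log\log n)^5\big)\,T^* .$$

*The makespan bound also holds with probability at least $1-n^{-5}$. All constants are absolute.*

*Proof.* Let $a\ge3$ be the least integer such that $L=2^a$ satisfies $n\le2^{L/2}$, and put $C=C_a$. Then $L=O(\log n)$ and $C=O(L^2\log^5L)$. We use only the epochs with this $L$. The other epochs cannot increase the number of undelivered robots.

**Makespan.** Let $j_0$ be the least integer with $2^{j_0}\ge LCT^*$. In each stage $j\ge j_0$, all robots have been released, and the $L$ short epochs have horizon at least $T^*$. Apply Proposition 9 with $U^*$ the set of all robots. Each of these epochs divides the expected number of undelivered robots by at least $L$.

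Whatever happened earlier, some robot remains after the stage with probability at most

$$nL^{-L}\le2^{-5L/2}\le\min\{n^{-5},1/4\}.$$

So all robots are delivered with probability one. With probability at least $1-n^{-5}$, the makespan is at most $2^{j_0+1}\le4LCT^*$. Its expectation is at most $\sum_{q\ge0}4^{-q}\,2^{j_0+1+q}\le8LCT^*$.

**Sum of arrival times.** Let $u_j$ be the expected number of robots, released or not, that are undelivered at time $2^j$. We claim that

$$u_{j+1}\le u_j/8+2z(2^j/C).\tag{1}$$

If $2^j<C$, then $z(2^j/C)=n$ and (1) is trivial. Otherwise apply Proposition 9 to the long epoch of stage $j$, with $U^*=\{i:t_i^*\le2^j/C\}$. Robots that are unreleased when this epoch begins lie outside both $U$ and $U^*$, so the last term of (1) covers them too.

Write $\Sigma=\sum_it_i^*\ge n$. We have

$$\sum_{j\ge0}2^jz(2^j/C)=\sum_i\ \sum_{j:\,2^j<Ct_i^*}2^j\le2C\Sigma .$$

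Multiply (1) by $2^{j+1}$ and sum. Every partial sum $S$ of $\sum_j2^ju_j$ then satisfies $S\le n+S/4+8C\Sigma$. The expected sum of arrival times is therefore at most

$$n+\sum_{j\ge0}2^ju_j\le n+\tfrac43(n+8C\Sigma)\le13\,C\Sigma .\qquad∎$$

### Disc Robots and Practical Planners

In [1], the robots are discs with radii at most $r$ and individual speed limits at most $v$. They move in continuous time, and the endpoints are discs of radius $r$ centered at the parking positions.

**Corollary 11.** *Let $0<\delta\le r$. Suppose that such robots work in a valid infrastructure, share a tick of length $\delta/(2v)$, and can communicate when the gap between their bodies is at most $\delta$. Then the bounds of Theorems 7 and 10 hold, up to an absolute constant, against every continuous-time solution that keeps each robot out of the other endpoints and keeps all gaps larger than $\delta$. The factors do not depend on $\delta$, the radii, the speeds or the obstacles.*

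*Proof.* Let a step be any obstacle-free motion for one tick within the speed limit. It sweeps only points within $\delta/2$ of the initial body. Robots in contact therefore have a gap of at most $\delta$, and the steps of the given solution never conflict.

Round the release times up to whole ticks and delay the solution by one tick. This gives a plan whose arrival times are at most two ticks later. Each trip takes at least $2r/v$, which is at least four ticks. ∎

Algorithm 2 solves a computationally hard problem. For the makespan, any central planner can take its place.

**Corollary 12.** *Suppose a planner returns a plan of makespan at most $T_P$ for every subset of the robots, all released at time $0$. Replace Split as follows: the team forms one group if the plan returned for it has makespan at most $T$, and is dismissed otherwise. Then the expected makespan of the prioritized protocol is $\tilde O(\log^3n)\,(T_P+\rho)$, where $\rho$ is the last release time.*

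*Proof.* No robot is dismissed when $T\ge T_P$. The makespan argument of Theorem 10 applies with $T_P+\rho$ in place of $T^*$. ∎

An $\alpha$-approximate makespan planner thus gives the ratio $\alpha\cdot\tilde O(\log^3n)$. Revised prioritized planning [1], restricted to legal steps, gives a complete local protocol that only ever solves single-robot planning problems.

## V. Limitations

We now show three ways in which Theorem 10 cannot be strengthened. The examples use bodies made of finitely many cells, so they concern the general model and not planar discs. All robots are released at time $0$ and hear only the robots in contact with them. Protocols may be randomized. On every valid instance they must avoid conflicts and deliver all robots with probability one.

### The Ratio Cannot Be Constant

**Proposition 13.** *For every protocol there are valid instances with arbitrarily large $n$ on which the expected makespan and the expected sum of arrival times are both $\Omega(\log n/\log\log n)$ times those of some plan.*

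*Proof.* Fix $t\ge1$. Following Erdős [17], we first construct a graph $\Gamma$ that has no cycle of length at most $g=2t+3$, and whose independent sets have fewer than $|\Gamma|/(2t)$ vertices.

Let $d=64t^2$ and $m=8td^g$. Take a random graph on $m$ vertices with edge probability $d/m$. It has an independent set of size $m/(4t)$ with probability at most $2^me^{-m}<1/2$. Its expected number of cycles of length at most $g$ is at most $d^g$, so it has more than $m/2$ of them with probability at most $1/4$. Choose a graph with neither defect and delete one vertex from each short cycle.

A graph defines a valid instance with one robot per vertex and one cell per edge. Each robot has a single step from start to goal, which sweeps its own endpoints and the cells of its edges. Robots are in contact exactly when they are adjacent. Assign identifiers, endpoints and cells by uniformly random injections from fixed, sufficiently large pools.

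The robots that move in one tick form an independent set. On $\Gamma$, fewer than half of the robots therefore move during the first $t$ ticks.

Now take the bipartite double cover $\Gamma'$. It has vertices $(x,0)$ and $(x,1)$ for each vertex $x$ of $\Gamma$, and joins $(x,0)$ to $(y,1)$ whenever $x$ and $y$ are adjacent. The balls of radius $t+1$ around $x$ and around either copy of $x$ are isomorphic trees. The motion of a robot during $t$ ticks depends only on the inputs and random choices within distance $t$. Hence the expected fraction of robots that move during $t$ ticks is below one half on $\Gamma'$ as well.

For some assignment of names, the expected average arrival time on $\Gamma'$ thus exceeds $t/2$, and so does the expected makespan. Moving the two sides of $\Gamma'$ in turn is a plan of makespan $2$. Finally, $m\le n\le2m=t^{O(t)}$. ∎

### The Benchmark Must Respect the Endpoints

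**Proposition 14.** *Suppose that the benchmark and the protocol may both use steps that are not legal. Then every protocol has makespan ratio $\Omega(n)$ on some valid instances.*

*Proof.* Arrange an odd number $n\ge9$ of robots in a row. In each configuration a robot occupies two cells specific to that configuration, one facing left and one facing right. It has a legal route of $n$ steps through its own cells.

Each robot also has two one-step *shortcuts* from start to goal, which sweep its own endpoints. The *early* shortcut also sweeps all cells of its neighbors that face it, except those of their starts. It can thus be used exactly when the neighbors wait at their starts. The *late* shortcut is defined in the same way, with goals in place of starts. Only neighbors are ever in contact.

In instance A, robot $1$ lacks its early shortcut. In instance B, robot $n$ lacks its late shortcut. Both have solutions of makespan $2$. In A the even robots go first, and in B the odd robots go first.

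Consider the first $\tau=\lfloor n/4\rfloor$ ticks, during which no legal route can be completed. Give each robot a counter $h_i$, initially $0$. For even $i$, add one when the robot takes the early shortcut forwards or the late shortcut backwards. Subtract one for the other two uses of a shortcut. For odd $i$, use the opposite signs. Then $h_i$ is even at the start and odd at the goal.

By the rule for using shortcuts, an even robot increases its counter only when its neighbors' counters have the same parity as its own. It decreases the counter only when they have the opposite parity. For odd robots the reverse holds. By induction, $h_i-h_j\in\{0,1\}$ whenever $i$ is even and $j$ is its neighbor.

If all robots are at their goals at time $\tau$, all counters are odd and hence equal. They equal $h_1=1$ in A and $h_n=-1$ in B. But no information from either end has reached the middle robot, so its counter has the same distribution in both instances. In one of them, the makespan exceeds $\tau$ with probability at least $1/2$. ∎

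### Motion Cannot Be Fully Asynchronous

Suppose that an adversary activates the robots one at a time. An activated robot reads the states of the robots in contact with it and executes one step. Time is measured in *rounds*, and a round ends as soon as every robot has been activated in it.

**Proposition 15.** *In this model there is a valid instance that a central controller always finishes in $24$ rounds, but on which the adversary can force every protocol to take $\Omega(n)$ rounds.*

*Proof.* Robot $i$ moves along configurations $0,\dots,12$, from start $0$ to goal $12$. In configuration $x$ it occupies the cell $(i,x)$. If $i>1$ and $2\le x\le10$, it also occupies $(i-1,4)$ and $(i-1,8)$. A step sweeps just its initial and final bodies. A central controller moves all odd robots and then all even robots.

The adversary activates only robot $1$ until it reaches configuration $6$. It then does the same with robots $2,\dots,n$ in turn. No contact occurs during this process. Each robot therefore behaves as if it were alone, and reaches configuration $6$ with probability one.

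From then on, each robot is activated once per round. Robot $i<n$ cannot enter configuration $4$ or $8$ until robot $i+1$ has done so and has taken three further steps. Robot $1$ therefore needs $\Omega(n)$ rounds. ∎

## VI. Conclusion

Valid infrastructures were introduced to make prioritized planning complete. We have shown that they also make global communication nearly unnecessary. Robots that share a clock and can stop and reverse come within a polylogarithmic factor of the best central plan that respects the endpoints and a one-tick margin. They need to talk only on contact, whatever their shapes, speeds and surroundings. For the sum of arrival times, the best possible ratio in this model lies between $\Omega(\log n/\log\log n)$ and $\tilde O(\log^2n)$.

Closing this gap remains open. Our protocols also transmit whole robot models over reliable links, and we do not know whether short or lossy messages suffice.
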